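# Weight Decay Can Multiply Attention Heads: From Two Heads to Quadratically Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Training linear multi-head self-attention with weight decay is equivalent to a nuclear-norm regularized convex program in which rank counts heads. This suggests that weight decay keeps the number of heads small. We examine this in the most favorable setting, where a teacher with few heads produces noiseless labels and the data determine its function. A single head is always a minimum-norm implementation of itself. In contrast, with $d$ features and $d$ outputs, there is an open set of two-head teachers for which every minimum-norm implementation has $\Omega(d^2)$ heads. This is within a constant factor of the number that suffices for arbitrary labels. The effect comes from the symmetry of the Gram matrix. It does not occur for linear MLP-Mixers or Fourier Neural Operators, or for teachers whose heads have large stable rank.

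## 1 Introduction

Convex reformulations give an exact description of the inductive bias of attention. For self-attention with linear activation, $d$ features and $c$ outputs, Sahiner et al. (2022) showed that weight decay acts as a nuclear norm penalty on a matrix $Z\in\mathbb R^{d^2\times dc}$, whose rank-one terms are the heads. Their convex program is exact once the network has $m^*$ heads, where $m^*\le\min\{d^2,dc\}$.

This bound is far larger than the number of heads used in practice. Because the nuclear norm promotes low rank, one would expect $m^*$ to be small when the target is simple. We therefore ask: *if the labels come from a teacher with a few heads, and there is enough data to identify its function, how many heads does weight decay use?*

For a linear MLP, the function determines $Z$, so the teacher's width is enough. Self-attention is different, because keys and values are computed from the same tokens. The function sees $Z$ only through a symmetric Gram matrix, and almost half of the coordinates of $Z$ are invisible to every dataset. Weight decay alone chooses them. We show that it can choose them so that the rank is nearly as large as possible.

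We prove the following:

- One head is never split: it minimizes weight decay among all networks that compute its function.
- Two heads can be split into $\Omega(d^2)$ heads, which is optimal up to a constant. For $c\ge d$, the bound on $m^*$ therefore has the right order even for noiseless two-head teachers and unlimited data.
- Teachers whose heads have large stable rank are not split.

### 1.1 Related Work

Two lines of work are closest to ours.

**Linear attention.** Yau et al. (2024) learn multi-head linear attention by regression on cubic features, using up to $d^2$ heads. They also give a condition under which the data determine the function. Henry et al. (2025) find all parameters that represent a given single head. In particular, they note that the key and value directions of a rank-one head can be exchanged, which is the symmetry we use. Kobayashi et al. (2024) show that weight decay lowers the rank of the matrices inside each head. To our knowledge, no earlier work bounds from below the number of heads that weight decay adds to a teacher whose function is known.

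**Nuclear norm and rank.** Nuclear norm minimization recovers low-rank matrices under suitable conditions on the measurements (Recht et al., 2010). Theorem 3.4 is a null space argument of the kind studied by Recht et al. (2011). Norm and rank can conflict when entries are unobserved (Razin & Cohen, 2020), whereas here the whole function is observed. Our proofs also borrow the following ideas:

- Theorem 3.1 uses the zero-diagonal basis of Fillmore (1969), much as Walgate et al. (2000) do.
- Identity (9) is a border rank degeneration in the style of Bini et al. (1979) and Schönhage (1981).
- Lemma A.2 uses a standard mixture of coherent states, whose rank changes under partial transposition. See Chen & Đoković (2012) on such changes of rank.
- Lemma A.3 is a variational form of the classical linearization of a product by a Schur complement.

## 2 Preliminaries

Inputs are matrices $X\in\mathbb R^{s\times d}$ with $s\ge2$ tokens. Following Sahiner et al. (2022), we merge the query and key weights of head $j$ into $W_{1j}\in\mathbb R^{d\times d}$, and its value and output weights into $W_{2j}\in\mathbb R^{d\times c}$. The network and its training objective are

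$$f(X)=\sum_{j=1}^m XW_{1j}X^\top XW_{2j},$$

$$\sum_{i=1}^n\mathcal L(f(X_i),Y_i)+\frac\beta2\sum_{j=1}^m\big(\|W_{1j}\|_F^2+\|W_{2j}\|_F^2\big).\tag{1}$$

### 2.1 Implicit Convexity and Gram Symmetry

The function $f=f_Z$ depends linearly on the matrix

$$Z[(a,k),(\ell,p)]=\sum_{j=1}^m W_{1j}[a,k]\,W_{2j}[\ell,p].$$

We have $\|Z\|_*=\min_{Z=LR^\top}\frac12(\|L\|_F^2+\|R\|_F^2)$, and the minimum is attained with $\operatorname{rank}Z$ columns (Recht et al., 2010). Minimizing (1) is therefore the same as solving

$$\min_Z\ \sum_{i=1}^n\mathcal L(f_Z(X_i),Y_i)+\beta\|Z\|_*\tag{2}$$

subject to $\operatorname{rank}Z\le m$. Without the rank constraint, (2) is the convex program of Sahiner et al. (2022, Theorem 3.1). The threshold $m^*$ is the least rank of a solution of (2).

Let $\Gamma$ be the partial transposition that exchanges the indices $k$ and $\ell$, and let $\mathcal K=\{K:\Gamma K=-K\}$.

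**Lemma 2.1.** *We have $f_Z=f_{Z'}$ if and only if $Z-Z'\in\mathcal K$.*

The networks that compute $f_Z$ with the least weight decay thus correspond to the minimizers of the nuclear norm on $Z+\mathcal K$. We define

$$h(Z):=\min\{\operatorname{rank}H:\ H\text{ minimizes }\|\cdot\|_*\text{ on }Z+\mathcal K\}.$$

This is the number of heads that weight decay uses when all ties are broken in favor of fewer heads. Always $h(Z)\le\min\{d^2,dc\}$. All proofs are in Appendix A.

## 3 Head Splitting in Self-Attention

We begin with a single head.

**Theorem 3.1.** *If $\operatorname{rank}Z=1$, then $Z$ minimizes the nuclear norm on $Z+\mathcal K$. In particular, $h(Z)=1$.*

With two heads, cancellation becomes possible: a rank-one head minus the same head with key and value exchanged computes zero. Near such a pair, the teacher is an expensive way to compute its own function. Our main result shows how many heads the cheapest way can require.

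**Theorem 3.2.** *Let $c\ge d$. There is a nonempty open set of two-head teachers $(W_{11},W_{21},W_{12},W_{22})$ whose matrices $Z$ satisfy*

$$h(Z)\ \ge\ \max\big\{\lfloor d/500\rfloor^2,\ 4\lfloor d/4\rfloor\big\}.$$

The worst case of $h$ over teachers with $r$ heads is therefore $1$ for $r=1$, and $\Theta(d^2)$ for every $r\ge2$. We have not optimized the constant. The linear term is the stronger one in small dimensions, and gives $100$ heads at $d=c=100$.

The bound cannot come from expressivity, since two heads represent the target exactly. It is caused by the regularizer, and it carries over to training. Call the inputs $X_1,\dots,X_n$ *determining* if $f_Z(X_i)=0$ for all $i$ implies $Z\in\mathcal K$.

**Corollary 3.3.** *Take a teacher $Z$ from Theorem 3.2, any determining inputs, labels $Y_i=f_Z(X_i)$ and the squared loss. For all sufficiently small $\beta>0$, we have $m^*\ge h(Z)$. In particular, with fewer than $\lfloor d/500\rfloor^2$ heads the optimal value of (1) is strictly larger than that of (2). Independent inputs with a density are almost surely determining once $n\ge d^3c$.*

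Thus no function of the teacher's head count bounds $m^*$. The teachers in Theorem 3.2 are badly conditioned, and the next result shows that some degeneracy is necessary.

**Theorem 3.4.** *Let $Z$ have rank $r$. Reshape its $r$ left and $r$ right unit singular vectors into $d\times d$ and $d\times c$ matrices. If all of these have spectral norm less than $1/(3r)$, then $Z$ is the unique minimizer of the nuclear norm on $Z+\mathcal K$.*

The hypothesis says that these matrices have stable rank above $9r^2$. A two-head teacher can therefore be split only if one of them has stable rank at most $36$, whatever the dimension.

## 4 Alternative Mixing Mechanisms

Sahiner et al. (2022) derive similar nuclear norm programs for the linear MLP-Mixer, FNO and B-FNO. In each of them, evaluating the network on inputs with a single nonzero entry reveals every entry of the convex variable. The analogue of $\mathcal K$ is then zero, and the least weight decay is attained at the teacher's width. Among these four linear mechanisms, only self-attention splits heads.

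## 5 Conclusion

Weight decay preserves one head of linear self-attention, but it can turn two heads into a constant fraction of the largest possible number. The result concerns exact optimality for objective (1). Our construction uses widely separated scales, so most of the extra heads are very small, and we give no quantitative bound on $\beta$ or on the optimality gap. It remains open how many heads a near-optimal implementation needs, and whether two heads can be split into $\Omega(dc)$ heads when $c\ll d$.

## References

Bini, D., Capovani, M., Romani, F., and Lotti, G. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Information Processing Letters*, 8, 1979.

Chen, L. and Đoković, D. Ž. Qubit-qudit states with positive partial transpose. arXiv:1210.0111, 2012.

Fillmore, P. A. On similarity and the diagonal of a matrix. *American Mathematical Monthly*, 76, 1969.

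Henry, N. W., Marchetti, G. L., and Kohn, K. Geometry of lightning self-attention: Identifiability and dimension. *ICLR*, 2025. arXiv:2408.17221.

Kobayashi, S., Akram, Y., and von Oswald, J. Weight decay induces low-rank attention layers. *NeurIPS*, 2024. arXiv:2410.23819.

Razin, N. and Cohen, N. Implicit regularization in deep learning may not be explainable by norms. arXiv:2005.06398, 2020.

Recht, B., Fazel, M., and Parrilo, P. A. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52, 2010.

Recht, B., Xu, W., and Hassibi, B. Null space conditions and thresholds for rank minimization. *Mathematical Programming*, 127, 2011.

Sahiner, A., Ergen, T., Ozturkler, B., Pauly, J., Mardani, M., and Pilanci, M. Unraveling attention via convex duality: Analysis and interpretations of vision transformers. *ICML*, 2022. arXiv:2205.08078.

Schönhage, A. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

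Walgate, J., Short, A. J., Hardy, L., and Vedral, V. Local distinguishability of multipartite orthogonal quantum states. *Physical Review Letters*, 85, 2000.

Yau, M., Akyürek, E., Mao, J., Tenenbaum, J. B., Jegelka, S., and Andreas, J. Learning linear attention in polynomial time. arXiv:2410.10101, 2024.

# Appendix

## A Proofs

### A.1 Preliminaries

The proof of Theorem 3.2 has three stages.

1. We find a teacher with $O(b)$ heads in dimension $O(b)$ for which $h\ge b^2$ (Lemma A.2).
2. We replace it by a sum of $O(b)$ heads with rank-one weights, without lowering $h$ (Lemma A.3).
3. We merge these heads one at a time into a single pair of heads. Each merge costs $O(1)$ dimensions and does not lower $h$ (Lemmas A.4–A.6).

**Notation.** We treat the query, context and output indices as separate Euclidean spaces $U,V,C$, and write $au$ for $a\otimes u$. A head is a matrix $\xi\eta^\top$ with left factor $\xi\in U\otimes V$ and right factor $\eta\in V\otimes C$. It is *elementary* if it has the form $(au)(vq)^\top$. The map $\Gamma$ is the self-adjoint involution

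$$\Gamma\big[(au)(vq)^\top\big]=(av)(uq)^\top,$$

and $Z-\Gamma Z\in\mathcal K$ for every $Z$.

For a matrix $A$ of left factors, its *supports* $U(A),V(A)$ are the smallest subspaces whose tensor product contains its columns. We define $V(B),C(B)$ for right factors in the same way. A *new* vector is a unit vector adjoined orthogonally to one of the three spaces. Unmarked norms are Frobenius norms. A factorization $H=LR^\top$ is *balanced* if $\|H\|_*=\frac12(\|L\|^2+\|R\|^2)$.

For a subspace $\mathcal S$ of matrices, let $\nu(Z;\mathcal S)$ be the least nuclear norm on $Z+\mathcal S$, and let $h(Z;\mathcal S)$ be the least rank of a minimizer. We omit $\mathcal S$ when it is $\mathcal K$. Multiplying $Z$ by a nonzero scalar does not change $h$.

We will temporarily make the right factors in a subspace $\mathcal R\subseteq V\otimes C$ free of charge, by working modulo

$$\mathcal K_{\mathcal R}:=\mathcal K+\operatorname{span}\{\xi\eta^\top:\eta\in\mathcal R\}.$$

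The orthogonal complement of $\mathcal K_{\mathcal R}$ is $\{N:\Gamma N=N,\ N\mathcal R=0\}$. So if $H\in Z+\mathcal K_{\mathcal R}$, and both $\xi\eta^\top$ and $\Gamma(\xi\eta^\top)$ annihilate $\mathcal R$, then

$$\big\langle\xi\eta^\top+\Gamma(\xi\eta^\top),\,H-Z\big\rangle=0.$$

We call this *testing with* $(\xi,\eta)$.

**Lemma A.1.**

*(a) Suppose $Z_i\to Z$, $H_i\in Z_i+\mathcal S$ and $\limsup\|H_i\|_*\le\nu(Z;\mathcal S)$. Then $\operatorname{rank}H_i\ge h(Z;\mathcal S)$ for large $i$. In particular, $h(Z';\mathcal S)\ge h(Z;\mathcal S)$ for all $Z'$ near $Z$.*

*(b) Adjoin new vectors, and let $\pi$ be the compression to the old rows and columns. If $\mathcal S\subseteq\mathcal S'$ and $\pi\mathcal S'\subseteq\mathcal S$, then $h(Z;\mathcal S')\ge h(Z;\mathcal S)$ for every $Z$ on the old spaces.*

*Proof.* (a) The $H_i$ are bounded, each limit point is a minimizer for $Z$, and rank is lower semicontinuous. The last claim follows because $\nu(\cdot\,;\mathcal S)$ is a seminorm, hence continuous.

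(b) If $H$ is a minimizer on $Z+\mathcal S'$, then $\pi H\in Z+\mathcal S$ and $\|\pi H\|_*\le\|H\|_*\le\nu(Z;\mathcal S)$. Thus $\pi H$ is a minimizer on $Z+\mathcal S$, and its rank is at most that of $H$. ∎

**Lemma A.2.** *Let $b\ge1$ and $k=4(2b-1)$. On spaces of dimension at most $4b$, there is a matrix $Z=ATB^\top$ with $h(Z)\ge b^2$, where $T$ is $k\times k$ and all columns of $A$ and $B$ are product vectors.*

*Proof.* Let $V=V_1\oplus V_2$. Give $U,V_1,V_2,C$ orthonormal bases $a_{i\alpha},u_{i\alpha},v_{i\alpha},q_{i\alpha}$, where $i\in\{1,2\}$ and $0\le\alpha<b$. Let $\zeta$ be a standard complex Gaussian, so that $\mathbb E[\zeta^r\bar\zeta^{r'}]=r!\,\delta_{rr'}$. Define

$$Z=\sum_{i,j}\ \sum_{\alpha,\kappa,\mu,p}\mathbb E\big[\zeta^{\alpha+\kappa}\bar\zeta^{\mu+p}\big]\,(a_{i\alpha}u_{j\kappa})(v_{i\mu}q_{jp})^\top .$$

Vandermonde matrices are invertible, so there is a real matrix $T_0$ with $\sum_{t,t'=1}^{2b-1}T_0[t,t']\,t^rt'^{r'}=r!\,\delta_{rr'}$ for $0\le r,r'\le2b-2$. Put $a_i(t)=\sum_\alpha t^\alpha a_{i\alpha}$, and likewise for $u,v,q$. Then

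$$Z=\sum_{i,j,t,t'}T_0[t,t']\,\big(a_i(t)u_j(t)\big)\big(v_i(t')q_j(t')\big)^\top,$$

which has the required form.

Define orthonormal families $\xi_{\alpha\mu}=2^{-1/2}\sum_ia_{i\alpha}v_{i\mu}$ and $\eta_{p\kappa}=2^{-1/2}\sum_ju_{j\kappa}q_{jp}$. Then

$$\Gamma Z=2\sum_{\alpha,\mu,p,\kappa}\mathbb E\Big[\zeta^\alpha\bar\zeta^\mu\ \overline{\zeta^p\bar\zeta^\kappa}\Big]\,\xi_{\alpha\mu}\eta_{p\kappa}^\top .$$

The expectations form the Gram matrix of $b^2$ linearly independent monomials, which is positive definite. Hence $\operatorname{rank}\Gamma Z=b^2$, and $M=\sum\xi_{\alpha\mu}\eta_{\alpha\mu}^\top$ satisfies $\langle M,\Gamma Z\rangle=\|\Gamma Z\|_*$. The spectral norm of $M$ is $1$. That of $\Gamma M=\frac12\sum(a_{i\alpha}u_{j\mu})(v_{i\mu}q_{j\alpha})^\top$ is $\frac12$.

For $H\in Z+\mathcal K$, let $H_1$ be its $(U\otimes V_1,V_2\otimes C)$ block and $H_2$ its $(U\otimes V_2,V_1\otimes C)$ block. Then $H_2+\Gamma H_1=\Gamma Z$. The two blocks share no rows or columns, so

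$$\|\Gamma Z\|_*=\langle M,H_2\rangle+\langle\Gamma M,H_1\rangle\le\|H_2\|_*+\tfrac12\|H_1\|_*\le\|H\|_*-\tfrac12\|H_1\|_* .$$

Since $\Gamma Z\in Z+\mathcal K$, every minimizer has $H_1=0$ and $H_2=\Gamma Z$. Its rank is at least $b^2$. ∎

**Lemma A.3.** *Let $Z=G-AB^\top$, where $A$ and $B$ have $k$ columns. Adjoin new vectors $e\in U$, $f\in C$ and $x_i,x_i'\in V$ for $i\le k$. Let $E$ and $F$ have columns $ex_i'$ and $x_if$. Then for some $\epsilon>0$, the matrix*

$$Z_\epsilon=EF^\top+\epsilon(AF^\top+EB^\top)+\epsilon^2G$$

*satisfies $h(Z_\epsilon)\ge h(Z)$.*

*Proof.* Since $Z_\epsilon=(E+\epsilon A)(F+\epsilon B)^\top+\epsilon^2Z$, we have

$$\nu(Z_\epsilon)\le k+\epsilon^2\big(\tfrac12\|A\|^2+\tfrac12\|B\|^2+\nu(Z)\big).\tag{3}$$

Take a sequence $\epsilon\to0$ along which $m=h(Z_\epsilon)$ is constant. Let $LR^\top$ be balanced minimizers with $m$ columns. Let $E',F'$ have columns $ex_i$ and $x_i'f$, and put $L_{\rm top}=[E,E']^\top L$ and $R_{\rm top}=[F,F']^\top R$. Write $\epsilon L_o,\epsilon R_o$ for the components of $L,R$ on the old spaces, and $\epsilon L_n,\epsilon R_n$ for all remaining components.

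The matrix $EF^\top+E'F'^\top$ is fixed by $\Gamma$, and its inner product with $Z_\epsilon$ is $k$. Hence $\langle L_{\rm top},R_{\rm top}\rangle=k$, and

$$\nu(Z_\epsilon)-k=\tfrac12\|L_{\rm top}-R_{\rm top}\|^2+\tfrac{\epsilon^2}2\big(\|L_o\|^2+\|R_o\|^2+\|L_n\|^2+\|R_n\|^2\big).\tag{4}$$

By (3), all six matrices are bounded. Pass to a convergent subsequence and keep the same names for the limits. Then $L_{\rm top}=R_{\rm top}$, and we call its two blocks of $k$ rows $T$ and $T'$.

Testing with $(ex_i',x_jf)$ gives $TT^\top+T'T'^\top=I$, so $T^\top T\preceq I$. Testing with $(\xi,x_jf)$ for old $\xi$ and dividing by $\epsilon$ gives $L_oT^\top=A$, because the $\Gamma$ term involves only $\epsilon^2L_nR_n^\top$. In the same way, $R_oT^\top=B$. Compression to the old spaces gives $L_oR_o^\top\in G+\mathcal K$.

Let $Q=(I-T^\top T)^{1/2}$ and $H=(L_oQ)(R_oQ)^\top$. Then $H=L_oR_o^\top-AB^\top\in Z+\mathcal K$. By (3) and (4),

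$$\|H\|_*\le\tfrac12\big(\|L_o\|^2-\|A\|^2+\|R_o\|^2-\|B\|^2\big)\le\nu(Z).$$

So $H$ is a minimizer, and $m\ge\operatorname{rank}H\ge h(Z)$. ∎

The next lemma is the main step. It places a pair of heads beneath a much larger block of four heads. The right factors of the large block become free for everything at the smaller scale, while the pair passes through almost unchanged. Put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\rho=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\sigma=\rho J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Lemma A.4.** *Let $z_1,z_2\in V$ be orthonormal with span $V_z$, and let $f\in C$ be a unit vector. Put $F=[z_1f,z_2f]$ and $\mathcal F=V_z\otimes f$. Let $A,B$ have two columns, let $G$ be arbitrary, and assume:*

1. *for all $a\in U$ and $q\in C$, the $2\times2$ matrices $[az_1,az_2]^\top A$ and $[z_1q,z_2q]^\top B$ are symmetric;*
2. *the columns of $B$ are orthogonal to $\mathcal R+\mathcal F$;*
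3. *$\mathcal R$ is orthogonal to $\mathcal F$, to $V(A)\otimes f$ and to $V_z\otimes C(B)$.*

*Adjoin new vectors $e,e_*\in U$, $y_1,y_2\in V$ and $f_*\in C$. Put $E=[ez_1,ez_2]$, $E_*=[e_*y_1,e_*y_2]$ and $F_*=[y_1f_*,y_2f_*]$. Then there are two-column matrices $A',B'$ such that*

$$h\big(A'F^\top+EB'^\top+G;\ \mathcal K_{\mathcal R}\big)\ \ge\ h\big(A\sigma B^\top+G;\ \mathcal K_{\mathcal R+\mathcal F}\big)+4.$$

*Moreover, $A'$ is a positive multiple of $A$ plus a matrix with columns in $e\otimes(V_z+V(B))+\operatorname{span}E_*$. Likewise, $B'$ is a positive multiple of $B$ plus a matrix with columns in $\operatorname{span}F_*$.*

*Proof.* Let $r=h(A\sigma B^\top+G;\mathcal K_{\mathcal R+\mathcal F})$.

*Step 1: adjusting the pair.* At first adjoin only $e$. We call the resulting spaces *old*. On them, let $\mathcal S$ be the sum of $\mathcal K_{\mathcal R+\mathcal F}$ and the space of matrices with columns in $\operatorname{span}E$.

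Let $A_\perp,B_\perp$ be obtained from $A,B$ by projecting the $V$ factor onto $V_z^\perp$. Define

$$N_A=AF^\top+\Gamma(A_\perp F^\top),\qquad N_B=EB^\top+\Gamma(EB_\perp^\top).$$

Both are fixed by $\Gamma$, by assumption 1. Both annihilate $\mathcal R$, by assumptions 2 and 3. Also $N_AF=A$, $N_A^\top E=0$ and $N_B^\top E=B$. For $\delta>0$, put

$$N=\delta^{-1}N_A+\delta N_B,\qquad\hat F=F\rho,\qquad\bar A=N\hat F,\qquad\bar B=N^\top E=\delta B.$$

Assumption 2 gives $E^\top NF=0$, so $E^\top\bar A=0$ and $\hat F^\top\bar B=0$. We also have $\bar AJ\bar B^\top=(A+\delta^2N_BF)\sigma B^\top$. By Lemma A.1, we can fix $\delta$ so small that

$$h(G+\bar AJ\bar B^\top;\mathcal S)\ge r.$$

Let $\bar H$ be a minimizer for this problem. After a projection, we may assume that $E^\top\bar H=0$.

*Step 2: the large block.* For $0<t<1$, define

$$\Theta=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad P=\begin{pmatrix}3I&I+tJ\\I-tJ&I\end{pmatrix},\qquad\gamma=\frac1{2-t^2},\qquad\tau=\frac{\gamma t}{\sqrt2}.$$

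The matrix $\Theta$ is symmetric and orthogonal, and $P$ is positive definite with trace $8$. Inverting $P$ gives the following upper left $2\times2$ blocks:

$$(P^{-1})_{11}=(\Theta P^{-1}\Theta)_{11}=\gamma I,\qquad(P^{-1}\Theta)_{11}=-\tau J.\tag{5}$$

With $\mathbf E=[E,E_*]$ and $\mathbf F=[\hat F,F_*]$, let

$$Z_\epsilon=\mathbf E\,\Theta P\,\mathbf F^\top+\epsilon(\bar A\hat F^\top+E\bar B^\top)+\epsilon^2\tau G .$$

The lower right block of $\Theta P$ is $tJ/\sqrt2$, and $E_*JF_*^\top\in\mathcal K$. Also $\bar A\hat F^\top=(\delta^{-1}A+\delta N_BF)F^\top$. Modulo $\mathcal K$, the matrix $Z_\epsilon/(\epsilon^2\tau)$ therefore equals $A'F^\top+EB'^\top+G$, with $A',B'$ of the stated form. It remains to find $t$ and $\epsilon$ with $h(Z_\epsilon;\mathcal K_{\mathcal R})\ge r+4$.

Define

$$M=\mathbf E\Theta\mathbf F^\top+M',\qquad M'=2^{-1/2}\,\Gamma(EF_*^\top+E_*\hat F^\top).$$

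Then $M\perp\mathcal K_{\mathcal R}$ and $\langle M,Z_\epsilon\rangle=8$. The matrix $M'$ has left factors $ey_i,e_*z_i$ and right factors $z_if_*,y_if$, and its spectral norm is $2^{-1/2}$.

*Step 3: an upper bound.* By the definition of $\mathcal S$, there are $A_2,B_2$ on the old spaces with

$$\tau(G+\bar AJ\bar B^\top-\bar H)\equiv A_2\hat F^\top+EB_2^\top\pmod{\mathcal K_{\mathcal R}}.$$

Pairing with $M$ gives $\langle E,A_2\rangle+\langle\hat F,B_2\rangle=0$. Put

$$\tilde L=\mathbf E\Theta P^{1/2}+[\epsilon\bar A+\epsilon^2A_2,\,0]\,P^{-1/2},\qquad\tilde R=\mathbf FP^{1/2}+[\epsilon\bar B+\epsilon^2B_2,\,0]\,\Theta P^{-1/2}.$$

By (5), $\tilde L\tilde R^\top+\epsilon^2\tau\bar H\equiv Z_\epsilon+O(\epsilon^3)$ modulo $\mathcal K_{\mathcal R}$. In $\|\tilde L\|^2+\|\tilde R\|^2$, the terms of order $\epsilon^2$ that contain $A_2$ and $B_2$ cancel. Hence

$$\nu(Z_\epsilon;\mathcal K_{\mathcal R})\le8+\epsilon^2\Big(\frac\gamma2\big(\|\bar A\|^2+\|\bar B\|^2\big)+\tau\|\bar H\|_*\Big)+O(\epsilon^3).\tag{6}$$

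*Step 4: limits of minimizers.* Fix $t$, and take a sequence $\epsilon\to0$ along which $m=h(Z_\epsilon;\mathcal K_{\mathcal R})$ is constant. Let $LR^\top$ be balanced minimizers with $m$ columns. The columns of $R$ are orthogonal to $\mathcal R$, since otherwise projecting them would lower the cost.

Put $L_{\rm top}=\mathbf E^\top L$ and $R_{\rm top}=\mathbf F^\top R$. Write $\epsilon L_o,\epsilon R_o$ for the old components of $L,R$ that are orthogonal to $E,F$ respectively. Write $\epsilon L_n,\epsilon R_n$ for all remaining components. Since $\langle M,LR^\top\rangle=8$,

$$\begin{aligned}\nu(Z_\epsilon;\mathcal K_{\mathcal R})-8\ \ge\ &\tfrac12\|L_{\rm top}-\Theta R_{\rm top}\|^2+\tfrac{\epsilon^2}2\big(\|L_o\|^2+\|R_o\|^2\big)\\&+\tfrac{\epsilon^2}2\big(1-2^{-1/2}\big)\big(\|L_n\|^2+\|R_n\|^2\big).\end{aligned}\tag{7}$$

By (6), all six matrices are bounded. Pass to a convergent subsequence and keep the same names for the limits. Then $L_{\rm top}=\Theta R_{\rm top}$, and the limits have four further properties.

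(a) *$R_{\rm top}R_{\rm top}^\top=P$.* Let $\Xi=L_{\rm top}R_{\rm top}^\top-\Theta P$. Testing with $(ez_i,y_jf_*)$ and $(e_*y_i,z_jf)$ shows that the off-diagonal blocks of $\Xi$ vanish, since the $\Gamma$ terms involve only $\epsilon^2L_nR_n^\top$. Testing with $(e_*y_i,y_jf_*)$ shows that $\Xi_{22}$ is skew-symmetric. But

$$R_{\rm top}R_{\rm top}^\top-P=\Theta\Xi=\frac1{\sqrt2}\begin{pmatrix}\Xi_{11}&\Xi_{22}\\\Xi_{11}&-\Xi_{22}\end{pmatrix}$$

is symmetric. So $\Xi_{22}=0$, and then $\Xi_{11}=0$.

(b) *$L_oR_{\rm top}^\top=[A^\circ,0]$ and $R_oL_{\rm top}^\top=[B^\circ,0]$ for some two-column matrices $A^\circ,B^\circ$.* Test with $(\xi,y_jf_*)$ for old $\xi\perp E$, and with $(e_*y_i,\eta)$ for old $\eta\perp\mathcal R+\mathcal F$. The contribution of $Z_\epsilon$ is zero, and the $\Gamma$ terms are again $O(\epsilon^2)$. Dividing by $\epsilon$ gives the claim.

(c) *$\langle\bar A,A^\circ\rangle+\langle\bar B,B^\circ\rangle=\|\bar A\|^2+\|\bar B\|^2$.* This follows on dividing $\langle N,LR^\top\rangle=\langle N,Z_\epsilon\rangle$ by $\epsilon$, using $E^\top NF=0$.

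(d) *$L_oR_o^\top\in\tau G+\mathcal S$.* This follows by compression to the old spaces.

*Step 5: counting heads.* By (a), $\Pi=R_{\rm top}^\top P^{-1}R_{\rm top}$ is an orthogonal projection of rank $4$ on $\mathbb R^m$. By (b) and (5),

$$\|L_o\Pi\|^2=\gamma\|A^\circ\|^2,\qquad\|R_o\Pi\|^2=\gamma\|B^\circ\|^2,\qquad L_o\Pi R_o^\top=-\tau A^\circ JB^{\circ\top}.$$

Let $H=\tau^{-1}L_o(I-\Pi)R_o^\top$. Its rank is at most $m-4$, and by (d) it lies in $G+A^\circ JB^{\circ\top}+\mathcal S$. Moreover,

$$\tfrac12\big(\|L_o\|^2+\|R_o\|^2\big)\ge\tfrac\gamma2\big(\|A^\circ\|^2+\|B^\circ\|^2\big)+\tau\|H\|_*.$$

Combining this with (6), (7) and (c) gives

$$\frac\gamma2\big(\|A^\circ-\bar A\|^2+\|B^\circ-\bar B\|^2\big)+\tau\|H\|_*\le\tau\|\bar H\|_*.\tag{8}$$

Now let $t\to0$. The matrices $\bar A,\bar B,\bar H$ do not depend on $t$, while $\tau\to0$ and $\gamma\to\frac12$. By (8), we have $A^\circ\to\bar A$, $B^\circ\to\bar B$ and $\|H\|_*\le\|\bar H\|_*$. Lemma A.1(a) gives $\operatorname{rank}H\ge r$ for small $t$, so $m\ge r+4$. ∎

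The matrix $A'F^\top+EB'^\top$ has four heads, but its function is a limit of two-head functions. Indeed, for any two-column matrices $\ell,w$,

$$\begin{aligned}&\big(\lambda E+\ell+\lambda^{-1}A'J^\top\big)\big(\lambda FJ^\top+w+\lambda^{-1}B'\big)^\top\\&\qquad=\lambda^2EJF^\top+\lambda\big(Ew^\top+\ell JF^\top\big)+\big(A'F^\top+EB'^\top+\ell w^\top\big)+O(\lambda^{-1}),\end{aligned}\tag{9}$$

and $EJF^\top\in\mathcal K$. Suppose that $Ew^\top$ and $\ell JF^\top$ lie in $\mathcal K_{\mathcal R}$, as they do when $\ell=w=0$. Then by Lemma A.1(a), for large $\lambda$ we may replace the summand $A'F^\top+EB'^\top+\ell w^\top$ by the two heads on the left of (9) without lowering $h(\cdot\,;\mathcal K_{\mathcal R})$.

**Lemma A.5.** *Let $Z=AB^\top+\ell w^\top+G$, where $A,B$ have two columns, $\ell=[a_1x,a_2x]$ and $w=[v_1q,v_2q]$. Assume that $x\in V$ is a unit vector orthogonal to $v_1,v_2,V(A),V(B)$, and that $q\in C$ is a unit vector orthogonal to $C(B)$. After adjoining at most $9$ new vectors to each space, there are two-column matrices $\tilde A,\tilde B$ with*

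$$h(\tilde A\tilde B^\top+G)\ge h(Z).$$

*Their supports lie in the span of $x$, $q$, the new vectors and the supports of $A,B,\ell,w$.*

*Proof.* Adjoin new vectors $\hat x,z_1,z_2\in V$ and $f\in C$. Replace $\ell$ by $[a_1x+\delta a_2\hat x,\ a_2x]$, with $\delta>0$ so small that $h$ does not decrease. Put

$$V_x=\operatorname{span}(x,\hat x),\qquad\mathcal X=V_x\otimes f,\qquad\mathcal Z=V_z\otimes q.$$

We apply Lemma A.4 three times. The first round absorbs $\ell w^\top$ while $\mathcal X$ and $\mathcal Z$ are free. The other two rounds remove these free subspaces.

*Round 1.* Use the vectors $(z_1,z_2;f)$, the subspace $\mathcal R=\mathcal X+\mathcal Z$, the pair $(A\sigma,B)$, and $G+\ell w^\top$ in place of $G$. Assumptions 1 and 2 hold because $z_1,z_2,f$ are new. Assumption 3 holds because $x\perp V(A)$ and $q\perp C(B)$. Deleting $z_1,z_2,f$ kills $\mathcal R+\mathcal F$, so by Lemma A.1(b) the lower bound from Lemma A.4 is at least $h(Z)$.

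The right factors of $\Gamma(Ew^\top)$ lie in $\mathcal Z$, and those of $\Gamma(\ell JF^\top)$ lie in $\mathcal X$. Hence $Ew^\top$ and $\ell JF^\top$ lie in $\mathcal K_{\mathcal R}$. For large $\lambda$, the two factors $A^{(1)},B^{(1)}$ on the left of (9) satisfy

$$h\big(A^{(1)}B^{(1)\top}+G;\ \mathcal K_{\mathcal X+\mathcal Z}\big)\ge h(Z).$$

By the form of $A'$ and $B'$, the $V_x$ components of $A^{(1)},B^{(1)}$ are $\ell$ and $0$. Their $V_z$ components are $Eg_1$ and $Fg_2$, where $g_1=\lambda I+O(\lambda^{-1})$ and $g_2=\lambda J^\top$ are invertible.

*Round 2.* We first factor $g=g_1g_2^\top$ as $S\sigma S'$, with $S,S'$ symmetric and invertible. The symmetric $2\times2$ matrices $T$ for which $gT\sigma$ is symmetric form a space of dimension at least two. A space of singular symmetric $2\times2$ matrices has dimension at most one, so some such $T$ is invertible. Take $S=gT\sigma$ and $S'=T^{-1}$.

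Now use the vectors $(z_1,z_2;q)$, the subspace $\mathcal R=\mathcal X$, and the pair $(A^{(1)}g_1^{-1}S,\ B^{(1)}g_2^{-1}S')$. The product of this pair through $\sigma$ is $A^{(1)}B^{(1)\top}$, and $\mathcal F=\mathcal Z$. Assumption 1 holds because $S$ and $S'$ are symmetric. Assumption 2 holds because $B^{(1)}$ has no $V_x$ component, and its $V_z$ component has output factor $f\perp q$. Assumption 3 holds because $f\perp q$ and $V_x\perp V_z$.

Lemma A.4 and (9), with the terms $\ell,w$ set to zero, give $A^{(2)},B^{(2)}$ such that

$$h\big(A^{(2)}B^{(2)\top}+G;\ \mathcal K_{\mathcal X}\big)\ge h(Z).$$

The terms added in this round have no $V_x$ component. So the $V_x$ components of $A^{(2)},B^{(2)}$ are $\ell g_3$ and $0$, for some invertible $g_3$.

*Round 3.* Let $g_4=g_3^{-1}\operatorname{diag}(1,\delta)$. Use the vectors $(x,\hat x;f)$, the subspace $\mathcal R=0$, and the pair $(A^{(2)}g_4,\ B^{(2)}g_4^{-\top}\sigma)$. The product of this pair through $\sigma$ is $A^{(2)}B^{(2)\top}$, and $\mathcal F=\mathcal X$. The matrix

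$$[ax,a\hat x]^\top A^{(2)}g_4=\begin{pmatrix}\langle a,a_1\rangle&\delta\langle a,a_2\rangle\\\delta\langle a,a_2\rangle&0\end{pmatrix}$$

is symmetric. The remaining conditions hold because $B^{(2)}$ has no $V_x$ component and $\mathcal R=0$. Lemma A.4 and (9), again with $\ell,w$ set to zero, give $\tilde A$ and $\tilde B$.

In total we adjoined $6$ vectors to $U$, $9$ to $V$ and $4$ to $C$. The claim about supports follows from the form of $A'$ and $B'$ in each round. ∎

Transposition exchanges the roles of $U$ and $C$ and preserves $h$, so Lemma A.5 also holds in transposed form. Using both forms removes the orthogonality assumptions.

**Lemma A.6.** *Let $Z=AB^\top+G-(au)(vq)^\top$, where $A,B$ have two columns and $a,u,v,q$ are arbitrary. After adjoining at most $20$ new vectors to each space, there are two-column matrices $\tilde A,\tilde B$ with $h(\tilde A\tilde B^\top+G)\ge h(Z)$.*

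*Proof.* Apply Lemma A.3 with $k=1$ to the elementary head. Divide by $\epsilon^2$, and apply $\Gamma$ to the three new terms, which changes nothing modulo $\mathcal K$. We obtain $h(AB^\top+G+G_1+G_2)\ge h(Z)$, where

$$G_1=\epsilon^{-2}(ex)(x'f)^\top+\epsilon^{-1}(ax)(uf)^\top,\qquad G_2=\epsilon^{-1}(ev)(x'q)^\top,$$

and $e,x,x',f$ are new.

First absorb $G_2$ by the transposed form of Lemma A.5, with distinguished vectors $x'$ and $e$, and with $G+G_1$ in place of $G$. The supports of the resulting pair are still orthogonal to $x$ and $f$. We can therefore absorb $G_1$ by Lemma A.5, with distinguished vectors $x$ and $f$. Each space gains at most $2+9+9$ dimensions. ∎

### A.2 Proof of Lemma 2.1

Since $X^\top X$ is symmetric, $f_K=0$ for all $K\in\mathcal K$. Conversely, suppose $f_K=0$. Let $X$ have first rows $x$ and $y$, with all other rows zero. The first output row gives

$$\sum_{a,k,\ell}x_a\,(x_kx_\ell+y_ky_\ell)\,K[(a,k),(\ell,p)]=0.$$

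Subtracting the case $y=0$ shows that $\sum_{k,\ell}y_ky_\ell K[(a,k),(\ell,p)]=0$ for all $a,p,y$. Hence $\Gamma K=-K$. ∎

### A.3 Proof of Theorem 3.1

Let $Z$ come from $(W_1,W_2)$, scaled so that $\|W_1\|^2=\|W_2\|^2=\|Z\|_*$. The symmetric matrix $W_1^\top W_1-W_2W_2^\top$ has trace zero. Its quadratic form therefore vanishes on some unit vector, and its restriction to the orthogonal complement of that vector again has trace zero. By induction, there is an orthonormal basis $y_1,\dots,y_d$ with $\|W_1y_k\|=\|W_2^\top y_k\|$ for all $k$.

Let $(W'_{1j},W'_{2j})_j$ be any network whose matrix lies in $Z+\mathcal K$. Then $W_1y_ky_k^\top W_2=\sum_jW'_{1j}y_ky_k^\top W'_{2j}$. Taking nuclear norms gives

$$\|W_1y_k\|^2\le\frac12\sum_j\big(\|W'_{1j}y_k\|^2+\|W_{2j}'^\top y_k\|^2\big).$$

Summing over $k$ gives $\|Z\|_*\le\frac12\sum_j(\|W'_{1j}\|^2+\|W'_{2j}\|^2)$. ∎

### A.4 Proof of Theorem 3.2

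Suppose $b=\lfloor d/500\rfloor\ge1$. Take $ATB^\top$ from Lemma A.2, so that $k<8b$. Apply Lemma A.3 with $G=0$ and the factors $-AT$ and $B$. This gives

$$Z_\epsilon=EF^\top-\epsilon A(FT^\top)^\top+\epsilon EB^\top,\qquad h(Z_\epsilon)\ge b^2,$$

on spaces of dimension at most $4b+2k$. The columns of $FT^\top$ lie in $V\otimes f$, so they are product vectors. Thus $Z_\epsilon$ is a sum of $3k$ elementary heads.

Starting from the zero pair, absorb these heads one at a time by Lemma A.6, keeping the unabsorbed ones in $G$. The result is a matrix of rank at most two with $h\ge b^2$. Its spaces have dimension at most $4b+62k\le500b\le d$.

For the linear bound, start from zero-dimensional spaces. Repeatedly adjoin new $z_1,z_2,f$, apply Lemma A.4 with $\mathcal R=0$ and $G=0$, and return to two heads by (9). By Lemma A.1(b), each repetition raises $h$ by at least $4$. It adds at most $4$ dimensions to each space, so it can be done $\lfloor d/4\rfloor$ times.

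In both cases, Lemma A.1(b) lets us enlarge the spaces to $U=V=\mathbb R^d$ and $C=\mathbb R^c$. We take whichever teacher gives the larger bound. By Lemma A.1(a), that bound holds on a neighborhood of it. ∎

### A.5 Proof of Corollary 3.3

Let $Z_\beta$ be a solution of (2) of least rank. Comparing it with a minimizer on $Z+\mathcal K$ shows that $\|Z_\beta\|_*\le\nu(Z)$, and that its loss is at most $\beta\nu(Z)$. The inputs are determining, so $Z_\beta\to Z$ modulo $\mathcal K$ as $\beta\to0$. By Lemma A.1(a), $m^*=\operatorname{rank}Z_\beta\ge h(Z)$ for small $\beta$. Objective (1) attains its minimum, so with fewer than $m^*$ heads this minimum is strictly larger than that of (2).

For the last claim, consider the space of matrices whose functions vanish on the inputs drawn so far. If it contains some $Z'\notin\mathcal K$, then $f_{Z'}$ is a nonzero polynomial by Lemma 2.1. The next input then almost surely lowers the dimension of this space. This can happen at most $d^3c$ times. ∎

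### A.6 Proof of Theorem 3.4

Let $\theta<1/(3r)$ be the largest of the $2r$ spectral norms. Let $\Pi_L,\Pi_R$ be the projections onto the left and right singular spaces of $Z$, and take $K\in\mathcal K$.

Let $\xi$ be one of the left singular vectors and $\eta$ any unit vector. The matrix $\Gamma(\xi\eta^\top)$ is the Kronecker product of the reshaped $\xi$ and $\eta$, so its spectral norm is at most $\theta$. Hence

$$|\xi^\top K\eta|=|\langle K,\Gamma(\xi\eta^\top)\rangle|\le\theta\|K\|_*.$$

Summing over the left singular vectors gives $\|\Pi_LK\|_*\le r\theta\|K\|_*$. In the same way, $\|K\Pi_R\|_*\le r\theta\|K\|_*$. Therefore

$$\|Z+K\|_*\ge\|Z+\Pi_LK\Pi_R\|_*+\|(I-\Pi_L)K(I-\Pi_R)\|_*\ge\|Z\|_*+(1-3r\theta)\|K\|_*,$$

which exceeds $\|Z\|_*$ unless $K=0$. ∎
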